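# Mediated Uncoupled Learning on Networks: Which Dataset Pays for Which Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediated uncoupled learning predicts $Y$ from $X$ using separate samples of $(X,U)$ and $(U,Y)$. Often there are several mediators, linked by datasets of very different sizes. We study an arbitrary acyclic network of pairwise datasets, assuming a bounded output, conditional mean independence along each edge, and a finite, well-specified function class for each variable. Regressing backward along one route can miss the optimal rate by an unbounded factor. We define a combinatorial cost $T^*$, a minimum over trees in which each dataset pays for exactly one class. We prove that the minimax risk, in the worst case over classes of given sizes, is $\min\{1,T^*\}$ up to factors depending only on the graph. The lower bound requires the class sizes to exceed a threshold depending on the graph. For a chain of $\ell\ge2$ datasets, the two bounds are within a factor $O(\log \ell)$. The estimator is obtained by a minimax argument and is not claimed to be efficient.

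## 1. Introduction

Input-output pairs are sometimes unavailable even though both variables have been recorded together with a third one. Yamane et al. (2021) formalized this situation as *mediated uncoupled learning*. Their method, 2Step-RR, fits $h\in\mathcal H$ to $n'$ samples of $(U,Y)$ and then fits $f\in\mathcal F$ to $h(U)$ on $n$ samples of $(X,U)$. Its error bound depends on the complexities of both classes. Their lower bound concerns violations of conditional mean independence, so it does not say which complexity terms are necessary.

This question becomes richer with more datasets. For example, we may have captioned images, translated captions, and a few sentiment labels in each of several languages. Which datasets must be large? Can a large one make up for a small one elsewhere?

In this paper, we answer these questions for every acyclic network, with bounded outputs and finite, well-specified classes. We give an upper bound for all such classes and a lower bound for worst-case classes of sufficiently large prescribed sizes. The bounds match up to factors depending only on the graph. They have three consequences.

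- With one mediator, the minimax rate is the smaller of $1$ and
$$\frac{\log|\mathcal F|}{n}+\frac{\min\{\log|\mathcal F|,\log|\mathcal H|\}}{n'}+\frac{\log|\mathcal H|}{n+n'}.$$
- On a chain, two small datasets must pay for the simplest class between them, however much data lies in between.
- On a network, the best route does not determine the rate. Two routes that each have constant risk can together have arbitrarily small risk.

## 2. Problem Setup

Let $G=(V,E)$ be a finite directed acyclic graph without parallel edges. It has distinct vertices $x$ and $y$, every vertex is reachable from $x$, and no edge leaves $y$. Each vertex carries a variable $U_v$ in a standard Borel space with a fixed $\sigma$-finite measure. We write $X=U_x$ and $Y=U_y$, and assume $|Y|\le1$.

For each edge $e=(v,w)$, we observe $n_e\ge1$ i.i.d. copies of $Z_e=(U_v,U_w)$. Different datasets are independent. Each $v\ne y$ has a known class $\mathcal H_v$ of measurable $[-1,1]$-valued functions, with $|\mathcal H_v|\le2^{d_v}$ and $d_v\ge1$. The class $\mathcal H_y$ contains only the identity, and $d_y=0$.

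A joint law is *admissible* if each $Z_e$ has a density, $h_v:=\mathbb E[Y\mid U_v=\cdot\,]$ belongs to $\mathcal H_v$ for every $v$, and
$$\mathbb E[Y\mid U_v,U_w]=\mathbb E[Y\mid U_w]\qquad\text{for every }(v,w)\in E.\tag{1}$$
For the graph $x\to u\to y$, Eq. (1) is the conditional mean independence of Yamane et al. (2021). Our goal is to determine
$$\mathfrak M:=\sup_{\text{spaces, classes}}\ \inf_{\hat f}\ \sup_{\text{admissible laws}}\mathbb E\big[(\hat f(X)-h_x(X))^2\big]$$
in terms of $G$, $(d_v)$ and $(n_e)$. The expectation is over the data and an independent test input.

Several works treat a single mediator. Yamane et al. (2023) extended the framework to Bregman divergences, and Mehta and Harchaoui (2025) gave upper bounds for kernel estimators. Xia and Wainwright (2024) and Kwon and Ham (2026) analyzed two-step methods in settings where some inputs also carry labels.

Hirshberg and Wager (2021) and Gu (2026) showed that balancing can reduce the cost of a nuisance class when estimating a scalar. Our one-mediator rate is in the spirit of their results. The closest work on networks that we know is Zhao et al. (2020). They gave upper bounds for translation along paths in a graph of parallel corpora under an encoder-decoder model. We know of no earlier matching bounds for the problem above.

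## 3. Naive Approach Based on Backward Regression

One can choose a path from $x$ to $y$ and fit its functions one at a time, starting from $y$. With one mediator, this is 2Step-RR. Write $d_{\mathcal F}=d_x$ and $d_{\mathcal H}=d_u$. The bound of Yamane et al. (2021) then has order $\sqrt{(d_{\mathcal F}+d_{\mathcal H})/n}+\sqrt{d_{\mathcal H}/n'}$. A localized analysis, as in Xia and Wainwright (2024), improves this to $d_{\mathcal F}/n+d_{\mathcal H}/n'$. No analysis of this method can remove the last term.

**Proposition 1.** *For every integer $b\ge2$ and all $n,n'$, there are classes with $|\mathcal F|=2$ and $|\mathcal H|=2^{b+1}$, and an admissible law, on which 2Step-RR has risk at least $\min\{1,b/(4n')\}$. Ties in its second step are broken by a fair coin.*

The proof is in Appendix E. For $n\ge n'$, Theorem 1 below gives risk at most $5/n'+5(b+1)/n$ for the same classes. The ratio is unbounded.

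## 4. Proposed Complexity Measure

### 4.1 Plans

The *unfolding* $\mathcal T$ of $G$ is the tree whose vertices are the directed paths starting at $x$. Its root is the trivial path, and a path $p$ is joined to each one-step extension $pw$. A path ending at $v$ is a *copy* of $v$, and the edge $(p,pw)$ is then a copy of $(v,w)$. Copies inherit the variables, classes and sample sizes of their originals. Let $K$ be the number of vertices of $\mathcal T$.

A *plan* $\mathcal P$ is a subtree of $\mathcal T$ containing the root and exactly one copy of $y$. It may have branches that never reach $y$. Copies allow several branches to use the same variable. Let $\mu(\mathcal P)\le K$ be the largest number of copies of one edge in $\mathcal P$.

### 4.2 The Cost of a Plan

Fix a total order $\prec$ on the edges of $\mathcal T$ along which $n_e$ is nondecreasing. For a vertex set $C$, put $d(C)=\min_{p\in C}d_p$.

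> **Algorithm 1: Cost of a plan $\mathcal P$**
>
> 1. Start with every vertex of $\mathcal P$ as its own component.
> 2. Insert the edges of $\mathcal P$ in decreasing order. When $e$ joins components $C$ and $C'$, set its *charge* to $c_e=\max\{d(C),d(C')\}$.
> 3. Return $T(\mathcal P)=\sum_{e\in\mathcal P}c_e/n_e$.

Define $T^*=\min_{\mathcal P}T(\mathcal P)$.

Thus variables joined by large datasets behave like the simplest one among them. When two groups merge, the joining dataset pays for the more complex group. This pairing is the *elder rule* of persistent homology (Edelsbrunner and Harer, 2010).

## 5. Theoretical Analysis

### 5.1 Upper Bound

**Theorem 1.** *For every plan, $\mathfrak M\le5\mu(\mathcal P)\,T(\mathcal P)$. In particular, $\mathfrak M\le\min\{1,5KT^*\}$.*

The proof is in Appendix A. Bounding prediction risk by the information gained from samples is classical (Haussler and Opper, 1997; Yang and Barron, 1999). The additional ingredient is an inequality on trees that lets one dataset pay for a distant class.

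### 5.2 Lower Bound for Every Network

**Theorem 2.** *If $d_v\ge4K\log_2(4K)$ for all $v\neq y$, then*
$$\mathfrak M\ge K^{-1}(4K)^{-2|V|}\min\{1,T^*\}.$$

The constant is small, but it does not depend on $(d_v)$ or $(n_e)$. Theorems 1 and 2 therefore determine the rate on each fixed graph, however unbalanced the datasets are.

The proof is in Appendices B and C. It places the difficulty on a rare event, as in Ehrenfeucht et al. (1989). It hides a correlation behind an unknown feature, as lower bounds for sparse regression do (Cai and Guo, 2017). Here we must arrange overlapping hidden features that block all plans at once, and realize them in one joint law satisfying Eq. (1).

### 5.3 Sharper Bounds for Chains

A chain has only one plan, and we can nearly determine the dependence on its length.

**Theorem 3.** *Let $G$ be a path from $x$ to $y$ with $\ell$ edges, and let $d_v\ge16\log_2(4\ell+4)$ for all $v\ne y$. Let $\lambda$ be the smaller of $1+\ln\ell$ and the number of distinct sample sizes. Then*
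$$\min\Big\{\frac12,\frac{T^*}{128\lambda}\Big\}\le\mathfrak M\le\min\{1,5T^*\}.$$

The proof is in Appendix D. Its hard instances are noiseless: $h_v(U_v)=Y$ for every $v$. When all sample sizes equal $n$, the rate is $\min\{1,\sum_vd_v/n\}$ up to absolute constants.

### 5.4 Discussion on the Assumptions

Our lower bounds concern worst-case classes. Particular classes of the same sizes may be easier.

They also hold with Eq. (1) satisfied exactly. When it is violated by $c^2$ in mean square, Yamane et al. (2021) proved a lower bound of $c^2/2$ and asked whether the factor $1/2$ can be removed. Their own example suffices. Its two laws generate identically distributed data and have targets $\pm g$ with $\|g\|_2=c$. For every estimator,
$$\tfrac12\|\hat f-g\|_2^2+\tfrac12\|\hat f+g\|_2^2=\|\hat f\|_2^2+c^2\ge c^2.$$

## 6. Examples

In this section, $d_v\ge64$ for all $v\ne y$, so Theorem 3 applies to each chain with absolute constants.

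**One mediator.** Algorithm 1 gives
$$T^*=\begin{cases}d_{\mathcal F}/n+d_{\mathcal H}/n',&n\le n',\\ \max\{d_{\mathcal F},d_{\mathcal H}\}/n+\min\{d_{\mathcal F},d_{\mathcal H}\}/n',&n\ge n'.\end{cases}$$
This is the rate stated in Section 1, up to constants.

**Two small datasets.** Take $x\to u\to w\to y$ with $d_x=s$ and $d_u=d_w=d\ge s$. Let $N>n$. Sample sizes $(N,n,N)$ give $T^*=s/n+2d/N$, so the small dataset pays only for the target class. Sizes $(n,N,n)$ give $T^*=(s+d)/n+d/N$. Both mediators now belong to a dataset of size $N$, yet the term $d/n$ remains as $N\to\infty$.

**Two routes that only work together.** Take the routes $x\to u\to y$ and $x\to w\to y$, with sample sizes $(N,1)$ and $(n,n)$. Let $d_x=d$ and $d_u=d_w=s$, where $s\le n\le d<N$.

Each route alone has cost at least $1$, and hence minimax risk at least $1/256$. Now take the second route together with the edge $x\to u$. This plan gives
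$$\mathfrak M\le5(2s/n+d/N),$$
which can be arbitrarily small.

## 7. Conclusion

We determined the worst-case minimax rate of mediated uncoupled learning on every fixed acyclic network, for bounded outputs and sufficiently large finite, well-specified classes. The sharp dependence on the graph remains open, including the logarithmic gap for chains. Efficient algorithms attaining the rate are another open problem.

## References

- Cai, T. T. and Guo, Z. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.*, 2017.
- Edelsbrunner, H. and Harer, J. *Computational Topology: An Introduction*. AMS, 2010.
- Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. A general lower bound on the number of examples needed for learning. *Inform. Comput.*, 1989.
- Gu, Y. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.
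- Haussler, D. and Opper, M. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 1997.
- Hirshberg, D. A. and Wager, S. Augmented minimax linear estimation. *Ann. Statist.*, 2021.
- Kwon, O.-R. and Ham, D. Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403, 2026.
- Mehta, R. and Harchaoui, Z. A generalization theory for zero-shot prediction. arXiv:2507.09128, 2025.
- Sion, M. On general minimax theorems. *Pacific J. Math.*, 1958.
- Xia, E. and Wainwright, M. J. Prediction aided by surrogate training. arXiv:2412.09364, 2024.
- Yamane, I., Honda, J., Yger, F., and Sugiyama, M. Mediated uncoupled learning: Learning functions without direct input-output correspondences. *ICML*, 2021.
- Yamane, I., Chevaleyre, Y., Ishida, T., and Yger, F. Mediated uncoupled learning and validation with Bregman divergences: Loss family with maximal generality. *AISTATS*, 2023.
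- Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
- Zhao, H., Hu, J., and Risteski, A. On learning language-invariant representations for universal machine translation. *ICML*, 2020.

## Appendix

### A. Proof of Theorem 1

**Reduction to a prior.** We use the following form of Sion's (1958) theorem. Suppose a function is convex and lower semicontinuous in a variable ranging over a compact convex set. Suppose it is affine and continuous in a second variable ranging over a convex set. Then the infimum over the first variable and the supremum over the second can be exchanged.

Fix the spaces and classes. Estimators with values in $[-1,1]$ form the weak\* compact unit ball of $L^\infty(\nu)$, where $\nu$ is the reference measure for the data and test input. If these have joint density $p$, the risk is
$$\int(f-h_x)^2p\,d\nu=\sup_{\phi\in L^\infty(\nu)}\int\big(2\phi(f-h_x)-\phi^2\big)p\,d\nu .$$
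It is therefore convex and weak\* lower semicontinuous in $f$. Its average under a finitely supported prior is affine in the prior and continuous in total variation. So it suffices to bound the Bayes risk for each such prior.

Let $\theta$ be a random admissible law taking finitely many values, with regression functions $h_v^\theta\in\mathcal H_v$. Given $\theta$, draw the training samples and an independent test copy $(U_v)_{v\in V}$. Draw $B\in\{\pm1\}$ with conditional mean $Y$ given all of these.

By *side information* $Q$ we mean a tuple of training samples and functions of $\theta$. Using natural logarithms for entropy and information, define
$$\Delta_v(Q)=I(B;\theta\mid U_v,Q),\qquad\Delta_e(Q)=I(B;\theta\mid Z_e,Q).$$

**Lemma 1.**

(a) *If $Q$ determines $h_v^\theta$, then $\Delta_v(Q)=0$.*

(b) *If $e=(v,w)$, then $\Delta_e(Q)\le\Delta_w(Q)$.*

(c) *If $v$ is either endpoint of $e$ and $W$ is a function of $\theta$, then*
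$$\Delta_v(Q)-\Delta_e(Q)\le\Delta_v(Q,W)-\Delta_e(Q,W)+I(W;Z_e\mid Q).$$

*Proof.* (a) We have $\Pr(B=1\mid\theta,U_v,Q)=(1+h_v^\theta(U_v))/2$, which is a function of $(U_v,Q)$.

(b) Eq. (1) gives $H(B\mid Z_e,\theta,Q)=H(B\mid U_w,\theta,Q)$. Also $H(B\mid Z_e,Q)\le H(B\mid U_w,Q)$. Subtracting proves the claim.

(c) By the chain rule,
$$\begin{aligned}\Delta_v(Q)-\Delta_v(Q,W)&=I(W;B\mid U_v,Q)\\&\le I(W;Z_e,B\mid Q)\\&=I(W;Z_e\mid Q)+\Delta_e(Q)-\Delta_e(Q,W).\qquad\square\end{aligned}$$

**Lemma 2.** *For every plan $\mathcal P$, there are functions $W_e,M_e$ of $\theta$, with $H(W_e)\le c_e\ln2$, such that any collection $D$ of training samples satisfies*
$$\Delta_x(D)\le\sum_{e\in\mathcal P}\ \sum_{e'\in\mathcal P:\,e'\succeq e}I(W_e;Z_{e'}\mid D,M_e).$$

*Proof.* For a subtree $C$, define
$$\Gamma(C;Q)=\sum_{\text{vertices }p\text{ of }C}\Delta_p(Q)-\sum_{\text{edges }e\text{ of }C}\Delta_e(Q).$$
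Every vertex of $\mathcal P$ except the root is the head of exactly one edge. Lemma 1(b) thus gives $\Delta_x(D)\le\Gamma(\mathcal P;D)$.

The *anchor* of a subtree is its vertex with the smallest $d_p$, with ties broken by a fixed order. Suppose $Q$ determines the regression function at the anchor of $C$. Let $e$ be the $\prec$-first edge of $C$. Deleting $e$ leaves a part $C'$ containing the anchor and another part $C''$. Let $W_e$ be the regression function at the anchor of $C''$. We claim that
$$\Gamma(C;Q)\le\Gamma(C';Q,W_e)+\Gamma(C'';Q,W_e)+\sum_{e'\in C}I(W_e;Z_{e'}\mid Q).\tag{2}$$

To see this, pair each edge of $C$ with its endpoint farther from the anchor of $C$. Apply Lemma 1(c) to every pair. The only unpaired vertex is the anchor, whose term vanishes by Lemma 1(a). This bounds $\Gamma(C;Q)$ by $\Gamma(C;Q,W_e)$ plus the sum in Eq. (2). Dropping the term $-\Delta_e(Q,W_e)\le0$ proves the claim.

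The anchor of $\mathcal P$ is its copy of $y$, whose regression function is known. So Eq. (2) applies to $(\mathcal P,D)$. It then applies to both parts, since $(Q,W_e)$ determines the functions at both anchors. Continue until only single vertices remain. For these, $\Gamma=0$ by Lemma 1(a).

This recursion undoes the merges of Algorithm 1. Hence $d(C'')=c_e$ and $H(W_e)\le c_e\ln 2$. Let $M_e$ collect the functions added to the side information on the way to $C$. All edges of $C$ satisfy $e'\succeq e$, so summing Eq. (2) proves the lemma. $\square$

**Bounding the information terms.** Let $E_0$ be the set of edges of $G$ with a copy in $\mathcal P$. For each $e\in E_0$, let fresh samples arrive according to an independent Poisson process of rate $n_e/2$. Let $D_t$ be the data received by time $t$.

Let $W,M$ be functions of $\theta$. For fixed sample counts, one more sample on $e$ lowers the conditional entropy of $W$, given the data and $M$, by the conditional mutual information between $W$ and $Z_e$. Differentiating the Poisson expectation gives
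$$\frac{d}{dt}H(W\mid D_t,M)=-\sum_{e\in E_0}\frac{n_e}{2}I(W;Z_e\mid D_t,M).$$
Therefore
$$\int_0^1\sum_{e\in E_0}n_eI(W;Z_e\mid D_t,M)\,dt\le2H(W).$$
In Lemma 2, each inner sum has $n_{e'}\ge n_e$ and uses each dataset at most $\mu(\mathcal P)$ times. It follows that
$$\int_0^1\Delta_x(D_t)\,dt\le(2\ln2)\,\mu(\mathcal P)T(\mathcal P).\tag{3}$$

**The estimator.** Put $f_t(X)=\mathbb E[B\mid X,D_t]$. Pinsker's inequality for two laws on $\{\pm1\}$ gives
$$\mathbb E\big[(f_t(X)-h_x^\theta(X))^2\big]\le2\Delta_x(D_t).$$
Draw $t$ uniformly from $[0,1]$, and draw the Poisson counts. Output $f_t$ if every count is at most the available $n_e$. Otherwise output $0$, at a loss of at most $1$.

By Chebyshev's inequality, the second case has probability at most $\sum_{e\in E_0}2/n_e$. This is at most $2T(\mathcal P)$, because a plan has only one copy of $y$ and so all its charges are at least $1$. By Eq. (3), the Bayes risk is at most
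$$(4\ln2+2)\,\mu(\mathcal P)T(\mathcal P)\le5\mu(\mathcal P)T(\mathcal P).$$
Averaging the output over the internal randomness cannot increase this risk. Finally, the zero estimator gives $\mathfrak M\le1$. $\square$

### B. A Masking Lemma

For a vertex set $S$ of $\mathcal T$, let $\partial S$ be the set of edges with exactly one endpoint in $S$. For an edge set $F$, let $n(F)=\sum_{e\in F}n_e$.

A *barrier* is a sequence $(A;S_1,\dots,S_r)$ of vertex sets such that $A$ contains the root, none of the sets contains a copy of $y$, and $\partial A\subseteq\bigcup_j\partial S_j$. Put
$$F_j=\partial S_j\setminus\bigcup_{i<j}\partial S_i.$$

Take finitely many barriers $(A_g;S_{g1},S_{g2},\dots)$, indexed by $g\ge1$. Give them probabilities $\tau_g$ with $\tau:=\sum_g\tau_g\le1$, and give each set $S_{gj}$ an integer length $b_{gj}$. We use three objects, with arithmetic in $\mathbb F_2$.

- The *secret* $\omega$ consists of a bit $\sigma$ and *keys* $\kappa_{gj}\in\mathbb F_2^{b_{gj}}$, all independent and uniform.
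- A *ticket* $\xi$ consists of an index and an independent uniform vector $z_{gj}\in\mathbb F_2^{b_{gj}}$ for every key. The index equals $g$ with probability $\tau_g$, and $0$ with probability $1-\tau$.
- The *mask* of a vertex $p$ is $m_p=0$ for index $0$. For index $g\ge1$, it is
$$m_p=\sigma\,\mathbf 1\{p\in A_g\}+\sum_j\langle z_{gj},\kappa_{gj}\rangle\,\mathbf 1\{p\in S_{gj}\}.$$

Copies of $y$ always have mask $0$.

For each $e\in E$, an *observer* receives $n_e$ independent tickets. Each comes with one copy $(p,q)$ of $e$, chosen independently of the secret and tickets, and with the bit $m_p+m_q$. The observer also receives an independent test ticket.

**Lemma 3.** *Suppose there are at most $K$ keys, and each satisfies*
$$b_{gj}\ge2\log_2(4K),\qquad\tau_g\,n(F_{gj})\le b_{gj}/4.$$
*Then, with probability at least $\tau/2$, the root mask of the test ticket is uniform given all the observations.*

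*Proof.* Fix a key $(g,j)$ of length $b$. Collect $z_{gj}$ from the test ticket and from every training ticket of index $g$ whose edge has a copy in $F_{gj}$. This gives $1+N$ uniform vectors, where $N$ is binomial with mean at most $b/4$. A union bound over linear combinations shows that they are linearly dependent with probability at most
$$\mathbb E\,2^{1+N-b}\le2e^{b/4}2^{-b}\le2^{1-b/2}\le\frac1{2K}.$$
So, with probability at least $1/2$, each key has linearly independent vectors. This event is independent of the test index. With probability at least $\tau/2$, it holds and the test index is nonzero.

Fix such tickets and the chosen copies. We construct a secret $\omega'$ with $\sigma'=1$ under which every observed bit is zero.

For each $g$, choose the keys in decreasing order of $j$. An observed bit of index $g$ on an edge of $F_{gj}$ contains the term $\langle z_{gj},\kappa'_{gj}\rangle$ and involves no key with smaller $j$. By linear independence, we can choose $\kappa'_{gj}$ so that all these bits vanish and its inner product with the test vector is zero. An edge outside $\bigcup_jF_{gj}$ lies in no $\partial S_{gj}$, and hence not in $\partial A_g$. Its bit vanishes automatically.

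Masks are linear in the secret. The map $\omega\mapsto\omega+\omega'$ therefore preserves the uniform prior and all observations, and it flips the root mask of the test ticket. $\square$

### C. Proof of Theorem 2

**Finding one expensive set.** Let $\mathcal W$ be a subtree of $\mathcal T$ containing the root and at least one copy of $y$. Run Algorithm 1 on $\mathcal W$. An edge has charge zero exactly when both components it joins contain a copy of $y$.

Run the algorithm again, skipping those edges. By induction over insertions, the two runs are related as follows. Each component of the first run without a copy of $y$ is also a component of the second. Every other component is split into parts with exactly one copy of $y$ each. So the remaining charges are unchanged, and the final component of the root is a plan.

This plan costs at least $T^*$, so some edge $e$ of $\mathcal W$ has $c_e/n_e\ge T^*/K$. Among the two components it joins in the first run, let $S$ be one with $d(S)=c_e$. Then $S$ contains no copy of $y$. The edges of $\partial S$ inside $\mathcal W$ include $e$, and all are $\preceq e$. Hence
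$$\frac{d(S)}{n(\partial S\cap\mathcal W)}\ge\frac{c_e}{Kn_e}\ge\frac{T^*}{K^2}.\tag{4}$$

**Constructing a barrier.** Start with $\mathcal W_1=\mathcal T$. While $\mathcal W_j$ contains a copy of $y$, choose $S_j$ as above, delete the edges of $\partial S_j$, and let $\mathcal W_{j+1}$ be the component of the root. The tree shrinks at each step, so the process stops after $r\le K-1$ steps. Let $A$ be the vertex set of $\mathcal W_{r+1}$.

By induction, $\partial\mathcal W_j\subseteq\bigcup_{i<j}\partial S_i$. Thus $(A;S_1,\dots,S_r)$ is a barrier, and $F_j\subseteq\partial S_j\cap\mathcal W_j$. Use this single barrier with
$$b_j=\lfloor d(S_j)/K\rfloor,\qquad\tau=\frac{\min\{1,T^*\}}{8K^3}.$$
We have $b_j\ge d(S_j)/(2K)\ge2\log_2(4K)$. Eq. (4) gives $\tau\,n(F_j)\le d(S_j)/(8K)\le b_j/4$. So Lemma 3 applies.

**Constructing a joint law.** Number the vertices of $G$ by $0,\dots,|V|-1$ so that the numbers decrease along edges and $y$ has number $0$. Put $a_v=(4K)^{-i}$ if $v$ has number $i$.

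Introduce a sign $\zeta_p$ for each copy $p$ of each $v\ne y$, and write $\zeta^v$ for the vector of signs belonging to $v$. For vertices $v\neq y$ and edges $e=(v,w)$ with $w\ne y$, define
$$\eta_v=a_v\sum_{p\text{ copy of }v}\zeta_p,\qquad\rho_e=\frac{a_v}{a_w}\sum_{p\text{ copy of }v}\zeta_p\zeta_{pw}.$$
Give the signs and $Y\in\{\pm1\}$ the following density with respect to the uniform law:
$$1+Y\sum_{v\ne y}\eta_v+\sum_{e=(v,w):\,w\ne y}\big[\rho_e+Y(\rho_e\eta_w-\eta_v)\big].\tag{5}$$
Counting vertices and edges of $\mathcal T$ shows that each of $\sum_v|\eta_v|$, $\sum_e|\rho_e|$, $\sum_e|\rho_e\eta_w|$ and $\sum_e|\eta_v|$ is at most $K/(4K)=1/4$. So Eq. (5) is nonnegative.

The uniform average of $\rho_e\eta_w$ over $\zeta^w$ equals $\eta_v$. Each bracket therefore averages to zero over $\zeta^w$. It also averages to zero over $\zeta^v$. Thus Eq. (5) is a probability density, and its marginal densities are
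$$1+Y\eta_v\quad\text{for }(\zeta^v,Y),\qquad(1+\rho_e)(1+Y\eta_w)\quad\text{for }(\zeta^v,\zeta^w,Y).\tag{6}$$

For a fixed secret, draw a ticket $\xi$ independently of the signs and $Y$. Set
$$U_v=\big(\xi,(u_p)_{p\text{ copy of }v}\big),\qquad u_p=(-1)^{m_p}\zeta_p.$$
By Eq. (6),
$$h_v(U_v)=\eta_v=a_v\sum_{p\text{ copy of }v}(-1)^{m_p}u_p,$$
and Eq. (1) holds on edges not entering $y$. It holds trivially on edges entering $y$.

Let $\mathcal H_v$ consist of these functions as the secret varies. The function $h_v$ depends only on $\sigma$ and on keys whose sets contain a copy of $v$. Each such key has length at most $d_v/K$. Hence $\log_2|\mathcal H_v|\le1+(K-1)d_v/K\le d_v$, and all the laws are admissible.

**Bounding the risk.** Write $u_p=\zeta_p=Y$ for copies of $y$. By Eq. (6), the signs on any edge $(v,w)$ follow a mixture. For each copy $p$ of $v$, with probability $a_v/a_w$, they are uniform subject to $\zeta_p=\zeta_{pw}$. With the remaining probability, they are uniform.

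In the first case, the observed signs are uniform subject to $u_pu_{pw}=(-1)^{m_p+m_{pw}}$. So one mask difference suffices to simulate each sample, and the observer of Lemma 3 can simulate all the data.

The test input is a ticket together with a uniform sign $u$ independent of the secret. Its target is $a_x(-1)^{m_{\rm root}}u$. With probability at least $\tau/2$, this target is uniform on $\{\pm a_x\}$ given the observations and $u$. The Bayes risk is therefore at least
$$\frac{a_x^2\tau}{2}\ge\frac{(4K)^{-2(|V|-1)}}{16K^3}\min\{1,T^*\}=K^{-1}(4K)^{-2|V|}\min\{1,T^*\}.\qquad\square$$

### D. Proof of Theorem 3

Here $\mathcal T=G$, $K=\ell+1$ and $\mu=1$. The upper bound follows from Theorem 1.

**A noiseless law.** Given any barriers, draw a ticket $\xi$ and an independent uniform $Y\in\{\pm1\}$. For $v\ne y$, set
$$U_v=(\xi,u_v),\qquad u_v=(-1)^{m_v}Y.\tag{7}$$
Then $h_v(U_v)=(-1)^{m_v}u_v=Y$, so Eq. (1) holds. Let $\mathcal H_v$ consist of these functions as the secret varies.

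A sample on $(v,w)$ can be simulated from its ticket, the bit $m_v+m_w$, and a uniform sign. As in Appendix C, the Bayes risk is at least $\tau/2$ whenever Lemma 3 applies.

**Choosing the barriers.** Group the edges by $k=\lfloor\log_2c_e\rfloor$. Fix a nonempty group and list its edges as $e_1\prec e_2\prec\cdots$. Choose $i$ maximizing $i/n_{e_i}$, and call this maximum $L_k$.

We have $1/n_{e_j}\le L_k/j$ for all $j$. Also, the edges of the group sharing one sample size contribute at most $L_k$ to $\sum_j1/n_{e_j}$. These two facts give
$$\sum_j\frac1{n_{e_j}}\le\lambda L_k.\tag{8}$$

Delete all edges $\preceq e_i$ from the chain, in increasing order. As in Lemma 2, deleting an edge $e$ keeps the existing anchors and creates one new anchor $p$, with $d_p=c_e$. The deletions of $e_1,\dots,e_i$ therefore leave $i$ distinct components $S$ with $d(S)\ge2^k$. These are disjoint intervals that do not contain $y$, and each has $n(\partial S)\le2n_{e_i}$.

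For each such interval $S$, let $A$ consist of all vertices from $x$ through the last vertex of $S$. Then $(A;S)$ is a barrier. Give it key length $2^{k-2}$ and probability $2^{k-2}/(8n_{e_i})$.

Do this for every group. By Eq. (8) and $c_e<2^{k+1}$, the probabilities sum to
$$\sum_k\frac{2^kL_k}{32}\ge\frac{T^*}{64\lambda}.$$
If this sum exceeds $1$, scale all the probabilities down so that it equals $1$.

**Checking the conditions.** There are at most $\ell$ keys. Each has integer length $b=2^{k-2}>c_{e_i}/8\ge2\log_2(4K)$, and its probability times $n(\partial S)$ is at most $b/4$. So Lemma 3 applies.

A vertex $v\ne y$ lies in at most one interval from each group, and only in groups with $2^k\le d_v$. Thus
$$\log_2|\mathcal H_v|\le1+\sum_{k:\,2^k\le d_v}2^{k-2}\le1+\frac{d_v}{2}\le d_v.$$
We conclude that $\mathfrak M\ge\tau/2\ge\min\{1/2,\,T^*/(128\lambda)\}$. $\square$

### E. Proof of Proposition 1

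Use Eq. (7) on $x\to u\to y$ with the single barrier $A=\{x,u\}$, $S_1=\{u\}$. Take key length $b$ and $\tau=\min\{1,b/(4n')\}$. The class $\mathcal F$ is indexed by $\sigma$, and $\mathcal H$ is indexed by $(\sigma,\kappa)$.

The $(U,Y)$-sample reveals $N\sim\mathrm{Bin}(n',\tau)$ linear equations in the uniform secret. The output $(\hat\sigma,\hat\kappa)$ of the first step therefore satisfies
$$\Pr(\hat\kappa=\kappa)\le\mathbb E\,2^{N-b}\le2^{-b/2}\le\tfrac12.$$

Suppose $\hat\kappa\ne\kappa$. On each $(X,U)$-sample of nonzero index, the fitted label equals the true target multiplied by $(-1)^{\hat\sigma+\sigma+\langle z,\hat\kappa+\kappa\rangle}$. These multipliers are independent uniform signs. On samples of index zero, the two members of $\mathcal F$ agree.

The second step thus selects the wrong member with probability $1/2$, at a loss of $4\tau$. The risk averaged over secrets is at least $\frac12\cdot\frac12\cdot4\tau=\tau$, so some secret has risk at least $\tau$. $\square$
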